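# A Short Proof of the Consistency Rates for Isotonic CDF Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hu and Kong (2024) estimate a cumulative distribution function (CDF) on $[0,1]$ under Local Differential Privacy (LDP) from $n$ threshold queries, each answered truthfully with probability $r$ and by a coin toss otherwise. Their main theorem gives $L_2$ and uniform error rates when the thresholds have a density bounded away from zero. We give a self-contained proof of about one page. One perturbation of the likelihood and one supermartingale control the error at a fixed level of the CDF, and both rates follow by integrating over the level. The $L_2$ error is $\mathcal O_p((r^2n)^{-1/3})$ for every CDF. The uniform error is $\mathcal O_p((\log n/(r^2n))^{1/3})$ for every CDF with a bounded density. Both bounds are slightly sharper than the original ones. Boundedness of the density is implicit in the original proof, and we show that it cannot simply be omitted.

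## 1. Introduction

Local Differential Privacy allows a population to be studied when its members do not trust the data curator (Duchi et al., 2013). Each user randomizes their own answer, so even the empirical CDF is unavailable. Liu et al. (2024) proposed a simple substitute. Each user compares a private value with a random threshold and reports the outcome through randomized response. The curator then maximizes the likelihood over monotone functions.

Their main result, Theorem 4.1, concerns thresholds whose density is bounded away from zero. It gives an $L_2$ error of $\mathcal O_p(r^{-1}n^{-1/3})$ and, under a density condition on the CDF, a uniform error of $\mathcal O_p(r^{-1}n^{-1/3}\log n)$. The proof imports two substantial results on current status data: a Hellinger rate (Huang & Wellner, 1995, Lemma 4.1) and a pointwise tail bound (Groeneboom & Wellner, 1992, Lemma 5.9).

This paper derives the theorem from the definition of the estimator. Consider the interval on which the true CDF is at most $b$ while the estimate exceeds $b+t$. The answers collected there must contain too many ones, since otherwise lowering the estimate would raise the likelihood. A long stretch of such answers is exponentially unlikely, so the interval is short. Integrating over $b$ gives both parts of the theorem.

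### 1.1. Related work

We know of three established routes to rates of this kind.

The first uses empirical processes. It obtains the Hellinger rate from an entropy bound for monotone functions, chaining and peeling (van de Geer, 1993).

The second starts from the min–max formula for isotonic regression and is the most elementary of the three. For the squared risk, Zhang (2002) combines the formula with martingale inequalities, chooses a window for each index, and sums the resulting bounds; see the exposition in (Guntuboyina & Sen, 2018). Index-dependent windows also describe the sharp Gaussian risk, for which Shang (2026) gives an elementary proof. These results measure the error at the design points, so the integral norm requires a further step.

For the uniform error, this route uses a separate argument that controls the noise in all windows simultaneously (Yang & Barber, 2019; Mösching & Dümbgen, 2020). Yang and Barber can replace the min–max formula by a contraction theorem. The argument is short, but it needs a uniform lower bound on window counts under random design, it leaves out the endpoints, and it loses a logarithm in $L_2$.

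The third studies the inverse of the estimator through its convex minorant representation (Groeneboom, 1985). Martingale tail bounds for the inverse appear in (Durot, 2007) and (Groeneboom & Jongbloed, 2014, Theorem 11.3), and Kieffer & Rohde (2025) treat regression functions that flatten with $n$. These bounds assume a derivative bounded away from zero, so they do not give the $L_2$ rate for an arbitrary CDF.

Our proof is closest to the third route, and its ingredients are known:

- The perturbation is the usual first-order condition for isotonic fits (Robertson et al., 1988). Baraud (2026) uses a similar one to obtain $\ell_1$ bounds.
- The supermartingale bound is standard (Hoeffding, 1963; Howard et al., 2020).
- Durot (2007) exploits a gap between the level and the true function, for levels outside the range of that function.
- Our identity (6) is a shifted form of the fact that two monotone functions and their inverses enclose the same area, as used by Groeneboom (1985).

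The contribution is the way these are combined. We keep a gap $t$ at *every* level and then integrate over levels. The gap supplies a constant drift, so one maximal inequality suffices and no derivative is needed. The integration replaces both the choice of windows and the union bound over windows. As a result, one lemma serves both norms. The proof uses no entropy bound, no explicit formula for the estimator, no uniform control of the design and no separate boundary estimate.

### 1.2. Outline

Section 2 recalls LDP and the two inequalities we use. Section 3 describes the estimator and states the lemma. Section 4 states the main theorem, discusses its hypotheses and records a by-product for sampling on grids. All proofs are in the Appendix.

### 1.3. Notations

We write $u_+=\max(u,0)$ and use $\mathbf 1_{\{\cdot\}}$ for indicators. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Lebesgue $L_2$ norm and the supremum norm on $[0,1]$. For a distribution $G$, the mass of an interval $I$ is $G(I)$. The set of non-decreasing functions from $[0,1]$ to $[0,1]$ is $D$. The symbols $\mathcal O_p$ and $\Rightarrow$ denote order in probability and convergence in distribution.

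## 2. Preliminaries

### 2.1. Local Differential Privacy

A randomizer $R$ is $\epsilon$-LDP if $\mathbb P(R(x)\in E)\le e^\epsilon\,\mathbb P(R(x')\in E)$ for all inputs $x,x'$ and all events $E$. Randomized response reports a private bit with probability $r$ and a fair coin toss otherwise. It is $\epsilon$-LDP for $r=\tanh(\epsilon/2)$. We allow any $r\in(0,1]$, where $r=1$ gives ordinary current status data.

### 2.2. Two classical inequalities

**Hoeffding's lemma** (Hoeffding, 1963). If $Y\in\{0,1\}$, then $\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$. Indeed, the logarithm of the left side vanishes at $0$ together with its derivative. Its second derivative is a Bernoulli variance, hence at most $1/4$.

**Ville's inequality** (Ville, 1939). If $M_0=1,M_1,\dots,M_q$ is a nonnegative supermartingale, then $\mathbb P(\max_k M_k\ge c)\le 1/c$ for all $c>0$. This is Markov's inequality for the process stopped when it first reaches $c$.

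## 3. Methodology

### 3.1. Problem formulation

The private values $X_1,\dots,X_n\in[0,1]$ are i.i.d. with CDF $F$. The thresholds $T_1,\dots,T_n\in[0,1]$ are i.i.d. with distribution $G$ and are independent of the private values. User $i$ applies randomized response to $\mathbf 1_{\{X_i\le T_i\}}$ and reports the bit $\Delta_i$. For $u\in[0,1]$, put
$$u^\star=ru+\frac{1-r}{2}.$$
Given the thresholds, the bits are independent, and
$$\mathbb P(\Delta_i=1\mid T_1,\dots,T_n)=F(T_i)^\star. \tag{1}$$

As in Section 3.2 of (Liu et al., 2024), *density-based sampling* means that $G$ has a density $g\ge g_0>0$ on $[0,1]$. *Preselected sampling* means that $G$ is supported on a finite grid.

### 3.2. The constrained isotonic estimator

The estimator $\widehat F$ is any measurably chosen maximizer over $H\in D$ of
$$L(H)=\sum_{i:\,\Delta_i=1}\log H(T_i)^\star+\sum_{i:\,\Delta_i=0}\log\bigl(1-H(T_i)^\star\bigr).$$
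Every monotone interpolation between the thresholds is therefore allowed. A maximizer exists by compactness of the set of fitted values. Comparison with the constant $1/2$ shows that $L(\widehat F)>-\infty$.

The problem has a symmetry, which we call *reflection*. Replace $(T_i,\Delta_i)$ by $(1-T_i,1-\Delta_i)$ and each function $H$ by $x\mapsto1-H(1-x)$. Since $(1-u)^\star=1-u^\star$, this preserves $D$, $L$, the model (1) and the bound $g\ge g_0$. It exchanges overestimation with underestimation. Our proofs work for any $F\in D$ in (1), right-continuous or not, so it suffices to treat overestimation.

### 3.3. The error at a fixed level

For $b\in[0,1]$ and $t>0$, define the random interval
$$J(b,t)=\{x\in[0,1]:\ F(x)\le b\ \text{ and }\ \widehat F(x)>b+t\}.$$

**Lemma 3.1.** *For every $F\in D$, every distribution $G$ on $[0,1]$ and every non-random interval $I\subset[0,1]$,*
$$\mathbb P\bigl(I\subset J(b,t)\bigr)\le\exp\bigl(-nr^2t^2\,G(I)/2\bigr).$$

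## 4. Asymptotic properties

The following is a finite-sample form of Theorem 4.1 of (Liu et al., 2024).

**Theorem 4.1.** *Suppose that $G$ has a density $g\ge g_0>0$ on $[0,1]$, and put $m=g_0r^2n/2$.*

*(i) $L_2$ consistency: For every CDF $F$,*
$$\mathbb E\|\widehat F-F\|_2^2\le 9\,m^{-2/3}.$$

*(ii) Uniform consistency: Let $F$ be a CDF with $F(0)=0$ and $F(1)=1$. Let $t,h>0$ be such that $F(y)-F(x)\le t$ whenever $0\le y-x\le h$. Then*
$$\mathbb P\bigl(\|\widehat F-F\|_\infty>3t\bigr)\le \frac2t\,e^{-mt^2h}. \tag{2}$$
*In particular, if $F$ has a density $f\le K$ and $n\ge2$, then with probability at least $1-2n^{-2/3}$,*
$$\|\widehat F-F\|_\infty\le3\left(\frac{K\log n}{m}\right)^{1/3}. \tag{3}$$

The two errors are thus $\mathcal O_p(r^{-2/3}n^{-1/3})$ and, for bounded $f$, $\mathcal O_p(r^{-2/3}n^{-1/3}(\log n)^{1/3})$. Since $r\le1$, these imply the original rates $\mathcal O_p(r^{-1}n^{-1/3})$ and $\mathcal O_p(r^{-1}n^{-1/3}\log n)$. The constants are explicit, so $r$ may depend on $n$. The density $f$ need not be positive, and (2) also covers unbounded densities.

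The printed statement in (Liu et al., 2024) mentions only that $g$ and $f$ are positive. The lower bound on $g$ is part of their definition of density-based sampling. An upper bound on $f$ enters their proof when they estimate $F(2n^{-1/3}\log n)-F(0)$.

Neither bound can be replaced by positivity. Take a staircase version of $\widehat F$ that is constant on $(0,\min_iT_i)$, and choose $u$ with $G([0,u])=1/n$. For $n\ge2$, no threshold falls in $[0,u]$ with probability $(1-1/n)^n\ge1/4$. On that event:

- if $G(x)=x^6$ and $F(x)=x$, then $\|\widehat F-F\|_2\ge(u^3/12)^{1/2}=n^{-1/4}/\sqrt{12}$;
- if $G(x)=x$ and $F(x)=x^{1/4}$, then $\|\widehat F-F\|_\infty\ge F(u)/2=n^{-1/4}/2$.

Lemma 3.1 allows $G$ to have atoms. It therefore also yields the normal limits of (Liu et al., 2024, Theorem 4.3), under the conditions spelled out below. This by-product is not used for Theorem 4.1. The reduction to sample means in its proof follows Tang et al. (2012).

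**Proposition 4.2.** *Fix $r$. Under preselected sampling, let $\pi(u)>0$ be the mass of a grid point $u$, and put*
$$Z(u)=\frac{r\sqrt{n\pi(u)}\,\bigl(\widehat F(u)-F(u)\bigr)}{\sqrt{F(u)^\star\,(1-F(u)^\star)}}.$$

*(i) If $G$ is fixed, with support $x_1<\dots<x_\kappa$, and $0<F(x_1)<\dots<F(x_\kappa)<1$, then $(Z(x_j))_{j\le\kappa}\Rightarrow N(0,I_\kappa)$.*

*(ii) Let $0<\gamma<1/3$, and let the grid be $x_j=jn^{-\gamma}$ for $1\le j\le n^\gamma$. Let $\pi(x_j)=\Gamma(x_j)-\Gamma(x_j-n^{-\gamma})$ for a fixed CDF $\Gamma$ on $[0,1]$, with any remaining mass placed on the last point. Suppose that $F$ and $\Gamma$ have positive derivatives at a point $z\in(0,1)$. If $x_l\le z<x_{l+1}$, then $(Z(x_l),Z(x_{l+1}))\Rightarrow N(0,I_2)$.*

## 5. Conclusions and future works

Under density-based sampling, the $L_2$ rate for an arbitrary CDF and the uniform rate for a CDF with bounded density both follow from one exponential bound on the length of $J(b,t)$. We have not reproved the pointwise Chernoff limit (Liu et al., 2024, Theorem 4.2), which is a separate result. Our argument uses the total order of the thresholds, so a multivariate version would need a replacement for the supermartingale step.

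## Appendix

### Proof of Lemma 3.1

Put $a=b+t$, $\delta=a^\star-b^\star=rt$ and $J=J(b,t)$. We may assume $a<1$, since otherwise $J$ is empty. Then $0<a^\star<1$ and $\delta<1$.

The non-random set $B=\{x:F(x)\le b\}$ is an initial segment of $[0,1]$, and $J$ is a final segment of $B$. List the bits whose thresholds lie in $B$ from right to left as $Y_1,Y_2,\dots$, breaking ties by index. Let $S_k=Y_1+\dots+Y_k$. The bits whose thresholds lie in $J$ are then $Y_1,\dots,Y_\nu$, for a random $\nu\ge0$.

*Step 1: optimality forces $S_\nu\ge a^\star\nu$.* For $s\ge0$, replace $\widehat F$ on $J$ by $\max(\widehat F-s,a)$. The new function lies in $D$, because $\widehat F\le a$ to the left of $J$. For small $s$, each fitted value in $J$ drops by exactly $s$. The right derivative of $L$ at $s=0$ cannot be positive. With $p_i=\widehat F(T_i)^\star$, this is the middle inequality in
$$\frac{\nu-S_\nu}{1-a^\star}\ \le\sum_{T_i\in J,\ \Delta_i=0}\frac1{1-p_i}\ \le\sum_{T_i\in J,\ \Delta_i=1}\frac1{p_i}\ \le\ \frac{S_\nu}{a^\star}. \tag{4}$$
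The outer inequalities hold because $p_i>a^\star$ for $T_i\in J$. No denominator vanishes, because $L(\widehat F)>-\infty$. Comparing the two ends of (4) gives $S_\nu\ge a^\star\nu$.

*Step 2: this is unlikely when $\nu$ is large.* Condition on the thresholds, and let $N$ be the number of them in $I$. By (1), the $Y_k$ are independent with means at most $b^\star$. Hoeffding's lemma with $\lambda=4\delta$ shows that
$$M_k=\exp\bigl\{4\delta(S_k-b^\star k)-2\delta^2k\bigr\}$$
is a supermartingale with $M_0=1$. Step 1 gives $M_\nu\ge e^{2\delta^2\nu}$. If $I\subset J$, then $\nu\ge N$, and so $\max_kM_k\ge e^{2\delta^2N}$. By Ville's inequality, this has conditional probability at most $e^{-2\delta^2N}$.

Since $N$ is binomial with parameters $n$ and $G(I)$,
$$\mathbb P(I\subset J)\le\mathbb E e^{-2\delta^2N}=\bigl(1-G(I)(1-e^{-2\delta^2})\bigr)^n\le e^{-n\delta^2G(I)/2}.$$
The last step uses $1-e^{-2u}\ge u/2$ for $u\in[0,1]$, which holds by concavity. ∎

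### Proof of Theorem 4.1

Let $\ell(b,t)$ be the length of $J(b,t)$. If $\ell(b,t)\ge h>0$, then $J(b,t)$ contains the non-random interval $(y-h,y)\subset[0,1]$, where $y=\sup\{x:F(x)\le b\}$. This interval has mass at least $g_0h$. Lemma 3.1 gives the first bound below, and integration over $h$ gives the second:
$$\mathbb P\bigl(\ell(b,t)\ge h\bigr)\le e^{-mt^2h},\qquad \mathbb E\,\ell(b,t)\le\frac1{mt^2}. \tag{5}$$

**(i)** Computing the area of $\{(x,b):F(x)\le b<\widehat F(x)-t\}$ in two ways gives
$$\int_0^1\bigl(\widehat F(x)-F(x)-t\bigr)_+\,dx=\int_0^1\ell(b,t)\,db. \tag{6}$$
Write $w=|\widehat F-F|$. By (5), (6) and reflection,
$$\mathbb E\int_0^1(w-t)_+\,dx\le\frac2{mt^2}.$$
Integrating over $t\ge\tau>0$ yields $\mathbb E\|(w-\tau)_+\|_2^2\le4/(m\tau)$. Since $w\le\tau+(w-\tau)_+$, the triangle inequality gives
$$\bigl(\mathbb E\|w\|_2^2\bigr)^{1/2}\le\tau+\frac2{\sqrt{m\tau}}.$$
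At $\tau=m^{-1/3}$, the right side equals $3m^{-1/3}$.

**(ii)** Suppose that $\widehat F(x)>F(x)+3t$ for some $x\in[0,1]$. Then $F(1)-F(x)>3t$, which forces $x+h<1$. Take any level $b\in[F(x)+t,F(x)+2t]\subset[0,1]$. On $[x,x+h]$ we have $F\le b$ and $\widehat F>b+t$, so $\ell(b,t)\ge h$. These levels fill an interval of length $t$. Markov's inequality and (5) therefore give
$$\mathbb P\Bigl(\sup_x\,\bigl(\widehat F(x)-F(x)\bigr)>3t\Bigr)\le\mathbb P\left(\int_0^1\mathbf 1_{\{\ell(b,t)\ge h\}}\,db\ge t\right)\le\frac1t\,e^{-mt^2h}.$$
Reflection preserves the hypotheses on $F$, so (2) follows.

For (3), take $t=(K\log n/m)^{1/3}$ and $h=t/K$. Then $e^{-mt^2h}=1/n$. Also $t\ge n^{-1/3}$, because $K\ge1$, $m\le n/2$ and $n\ge2$. The right side of (2) is thus at most $2n^{-2/3}$. ∎

### Proof of Proposition 4.2

Let $U$ be the whole grid in case (i), and let $U=\{x_{l-1},x_l,x_{l+1},x_{l+2}\}$ in case (ii). Let $t$ be one third of the smallest gap between the numbers $0$, $1$ and $F(u)$, $u\in U$. In case (i), $t$ and the masses $\pi(u)$ are positive constants. In case (ii), the positive derivatives at $z$ make them all of exact order $n^{-\gamma}$.

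For $u\in U$, Lemma 3.1 with $I=\{u\}$ and $b=F(u)$, together with reflection, gives
$$\mathbb P\bigl(|\widehat F(u)-F(u)|>t\bigr)\le2\exp\bigl(-nr^2t^2\pi(u)/2\bigr)\to0,$$
since the exponent has order $n$ or $n^{1-3\gamma}$. With probability tending to one, the fitted values on $U$ are therefore distinct and lie in $(0,1)$.

Let $u$ be a point named in the conclusion, and let $N_u$ count the thresholds equal to $u$. Since $n\pi(u)\to\infty$, we have $N_u/(n\pi(u))\to1$ in probability. On the event just described, the fitted value at $u$ can be moved in either direction while the other grid values stay fixed. Stationarity of $L$ then shows that $\widehat F(u)^\star$ is the mean of the $N_u$ bits collected at $u$, provided $N_u>0$.

Given the thresholds, these means are independent binomial proportions. Their success probabilities $F(u)^\star$ stay away from $0$ and $1$. The result follows from the central limit theorem, applied conditionally, and the identity $\widehat F(u)^\star-F(u)^\star=r(\widehat F(u)-F(u))$. ∎
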